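# Lifting Strong Monotonicity from Partial Subgradient Mappings

Claude

*Autonomous unpublished manuscript*

For a strongly amenable function $f(x_1,x_2)$ with compatible parameterization, the partial subgradient mapping $\partial_1 f$ is a projection of $\partial f$. We ask when strong monotonicity can be carried back through this projection. If $\partial_1 f(\cdot,x_2)$ is locally strongly monotone, uniformly in $x_2$, does $\partial f$ become so after a large multiple of $|x_2|^2$ is added to $f$? It does, with arbitrarily small loss of modulus, if the outer convex function is piecewise-$C^{1,1}$ and its domain has a regular $C^2$ constraint representation. In that case full substability is equivalent to strong variational sufficiency. In general the equivalence fails, which answers a question of Benko and Rockafellar. A finite semialgebraic convex function $g$ is locally piecewise-$C^{1,1}$ if and only if the equivalence holds for all functions $f_0+g\circ F$ with $F$ of class $C^2$ and $f_0$ a finite maximum of $C^2$ functions.

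*Keywords:* Partial subgradient mappings, amenable functions, piecewise smooth functions, strong monotonicity, tilt stability, variational sufficiency

*2020 Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C31

## 1. Introduction

Two set-valued mappings accompany the problem of minimizing $f(x_1,x_2)$ in $x_1\in\mathbb R^{n_1}$ with $x_2\in\mathbb R^{n_2}$ as a parameter. The first-order condition involves only the partial subgradient mapping $\partial_1 f$, while duality and multiplier methods work with the full mapping $\partial f$ on $\mathbb R^n$, $n=n_1+n_2$.

We compare them when $f$ is *strongly amenable in $x_1$ at $\bar x_1$ with compatible parameterization in $x_2$ at $\bar x_2$*. This means that $f=g\circ F$ near $\bar x$, where $F$ is $C^2$, $g$ is lsc, proper and convex, and

$$y\in N_{\operatorname{dom}g}(F(\bar x)),\quad \nabla_1F(\bar x)^*y=0\quad\Longrightarrow\quad y=0. \tag{1.1}$$

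For $x$ near $\bar x$ one then has

$$\partial f(x)=\nabla F(x)^*\partial g(F(x)),\qquad \partial_1f(x)=\operatorname{proj}_1\partial f(x). \tag{1.2}$$

Levy and Rockafellar [1] showed that the proto-derivatives of $\partial_1 f$ are unions of projections of those of $\partial f$ when $f$ is fully amenable, that is, when $g$ is piecewise linear-quadratic. Poliquin and Rockafellar [2] obtained the same formula for piecewise-$C^2$ functions $g$ with a regularly represented domain, provided $\partial f$ is proto-differentiable.

These results pass second-order information down from $\partial f$ to $\partial_1 f$. We ask for which $g$ it can be passed back up. Fix $\bar v_1\in\partial_1f(\bar x)$ and put

$$M=\{v\in\partial f(\bar x)\mid v_1=\bar v_1\},$$

$$G_\varepsilon=\{(x,v)\in\operatorname{gph}\partial f\mid |x-\bar x|<\varepsilon,\ |v_1-\bar v_1|<\varepsilon\}.$$

The set $M$ is nonempty, compact and convex. Note that $G_\varepsilon$ places no restriction on $v_2$.

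**Definition 1.1.** Let $\sigma\in\mathbb R$. The *partial* property $(P_\sigma)$ holds if, for some $\varepsilon>0$,

$$\langle v_1'-v_1,x_1'-x_1\rangle\ge\sigma|x_1'-x_1|^2$$

for all $(x,v),(x',v')\in G_\varepsilon$ with $x_2'=x_2$. The *joint* property $(J_\sigma)$ holds if, for some $\varepsilon>0$ and $\kappa\ge0$,

$$\langle v'-v,x'-x\rangle\ge\sigma|x_1'-x_1|^2-\kappa|x_2'-x_2|^2$$

for all $(x,v),(x',v')\in G_\varepsilon$.

By (1.2), $(P_\sigma)$ is a property of $\partial_1f$ alone, and $(J_\sigma)$ clearly implies it. For $C^2$ functions, $(P_\sigma)$ implies $(J_{\sigma'})$ for all $\sigma'<\sigma$ by the Finsler–Debreu lemma on quadratic forms [3]. The function $x_1x_2$ shows that one cannot take $\sigma'=\sigma$.

For nonsmooth $f$ the question belongs to stability theory. Let $\bar v_1=0$. For small $\delta>0$, let $m(v_1,x_2)$ and $S(v_1,x_2)$ be the minimum value and the set of minimizers of $f(x_1,x_2)-\langle v_1,x_1\rangle$ over $|x_1-\bar x_1|<\delta$.

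- The point $\bar x_1$ is *fully substable* [4] if $S(0,\bar x_2)=\bar x_1$ and, near $(0,\bar x_2)$, $S$ is single-valued and both $S$ and $m$ are continuous, and Lipschitz in $v_1$ uniformly in $x_2$. It is *fully stable* [5] if they are Lipschitz in $(v_1,x_2)$. A Hölder version is related to local strong monotonicity by Mordukhovich and Nghia [6].
- *Variational sufficiency* [4], [7] holds if for every $v\in M$ there is $\kappa$ such that $f+\frac\kappa2|x_2-\bar x_2|^2$ is variationally convex at $\bar x$ for $v$. For strongly amenable $f$ this means that the subgradient mapping of that function is monotone on a neighborhood of $(\bar x,v)$. *Strong* variational sufficiency corresponds in the same way to strong monotonicity; see [8].

The closest earlier result is due to Benko and Rockafellar. They work with prox-regular functions, and we state the amenable case.

**Theorem 1.2.** [4, Theorem 1.1] *Let $f$ be as above, with $\bar v_1=0$. Full stability implies strong variational sufficiency, which implies full substability.*

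*Under full substability there are $\delta>0$ and $\alpha>f(\bar x)$ such that, for $(v_1,x_2)$ near $(0,\bar x_2)$, $S(v_1,x_2)$ is the only $x_1$ with $|x_1-\bar x_1|<\delta$, $f(x)<\alpha$ and $v_1\in\partial_1f(x)$.*

*Under strong variational sufficiency there is $\kappa$ such that $m(v_1,\cdot)+\frac\kappa2|\cdot|^2$ is convex on a fixed neighborhood of $\bar x_2$ for all $v_1$ near $0$.*

Whether full substability implies strong variational sufficiency is left open in [4]. Full stability is a considerably stronger assumption. It fails already for $\frac12x_1^2+|tx_1-p|$ with $x_2=(t,p)$, whose minimizer is $p/t$ when $t\neq0$ and $|p|\le t^2$. For nonlinear programs in which every right-hand side is a free parameter, the implication goes back in substance to Kojima [9], because strong variational sufficiency is then the classical strong second-order condition [7]. That argument perturbs the constraints independently, which a general parameterization does not permit.

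The deciding property turns out to be piecewise smoothness of the kind used in [2].

**Definition 1.3.** A function $g$ is *piecewise-$C^{1,1}$ around* $\bar u\in\operatorname{dom}g$ if there are an open neighborhood $U$ of $\bar u$ and finitely many functions $g_i$ with Lipschitz gradients on $U$ such that $g$ is continuous relative to $U\cap\operatorname{dom}g$ and agrees at each point of that set with some $g_i$.

As in [2], a set has a *regular $C^2$ constraint representation* at $\bar u$ if near $\bar u$ it is given by finitely many $C^2$ constraints $h_j(u)\le0$ $(j\le q)$ and $h_j(u)=0$ $(j>q)$, all active at $\bar u$, that satisfy the Mangasarian–Fromovitz condition there.

**Theorem 1.4.** *Let $f=g\circ F$ be strongly amenable in $x_1$ at $\bar x_1$ with compatible parameterization in $x_2$ at $\bar x_2$, and let $\bar v_1\in\partial_1f(\bar x)$. Assume that*

(a) *$g$ is piecewise-$C^{1,1}$ around $F(\bar x)$;*

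(b) *$\operatorname{dom}g$ has a regular $C^2$ constraint representation at $F(\bar x)$.*

*Then $(P_\sigma)$ implies $(J_{\sigma'})$ for every $\sigma'<\sigma$.*

All the functions treated in [1] and [2] are covered. Neither proto-differentiability nor uniqueness of multipliers is assumed. Where the proto-derivatives $(\partial f)'_{x,v}$ exist on $G_\varepsilon$, the conclusion gives $\langle\eta,\xi\rangle\ge\sigma'|\xi_1|^2-\kappa|\xi_2|^2$ for $\eta\in(\partial f)'_{x,v}(\xi)$, with a single $\kappa$ for all terms of the projection formula.

**Corollary 1.5.** *Under the assumptions of* Theorem 1.4 *with $\bar v_1=0$, the following are equivalent: full substability; $(P_\sigma)$ for some $\sigma>0$; $(J_\sigma)$ for some $\sigma>0$; strong variational sufficiency. In particular, full substability yields the convexity property of $m$ in* Theorem 1.2.

In the other direction, unbounded curvature of $g$ always produces a counterexample.

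**Theorem 1.6.** *Let $g:\mathbb R^m\to\mathbb R$ be convex. Suppose $u^k\to\bar u$, $g$ is $C^2$ near each $u^k$, and $\|\nabla^2g(u^k)\|\to\infty$. Then there are a $C^\infty$ mapping $F:\mathbb R\times\mathbb R^2\to\mathbb R^m$ with $F(0)=\bar u$ and a maximum $f_0$ of three $C^\infty$ functions such that $f=f_0+g\circ F$ has the following properties at $\bar x=0$, $\bar v_1=0$.*

(a) *$f(\cdot,x_2)-\frac12|\cdot|^2$ is convex for every $x_2$, and $\bar x_1$ is fully substable.*

(b) *Variational sufficiency fails, and hence so does its strong form.*

The choice $g(u)=|u|^{1+\alpha}$ shows that $C^{1,1}$ in Theorem 1.4 cannot be weakened to $C^{1,\alpha}$ for any $\alpha\in(0,1)$, even with polyhedral pieces. For finite semialgebraic functions the two theorems combine into a characterization.

**Theorem 1.7.** *For a semialgebraic convex function $g:\mathbb R^m\to\mathbb R$ and a point $\bar u$, the following are equivalent.*

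(a) *Full substability implies strong variational sufficiency for every $f=f_0+g\circ F$, in any dimensions $n_1,n_2$, where $F$ is $C^2$ with $F(\bar x)=\bar u$ and $f_0$ is a maximum of finitely many $C^2$ functions.*

(b) *$\nabla^2g$ is bounded on the set of points near $\bar u$ around which $g$ is $C^2$.*

(c) *$g$ is piecewise-$C^{1,1}$ around $\bar u$.*

*If $g$ is sublinear and $\bar u=0$, these conditions hold exactly when $g$ is polyhedral.*

Section 2 proves Theorem 1.4 and its corollary. Section 3 proves the converse results and ends with an explicit counterexample having quadratic data.

## 2. Developments for the Lifting Theorem

Standard facts of convex and variational analysis are taken from [10] and [11]. We first remove infinite values by an exact penalty that preserves piecewise smoothness.

**Proposition 2.1.** *Under the assumptions of* Theorem 1.4 *there is a function $\hat f$, finite and piecewise-$C^{1,1}$ around $\bar x$, such that $\hat f+\frac r2|\cdot|^2$ is convex near $\bar x$ for large $r$, and the sets $G_\varepsilon$ for $f$ and $\hat f$ coincide for small $\varepsilon$.*

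**Proof.** Translate so that $F(\bar x)=0$. Let $D=\operatorname{dom}g$, let $L$ be its span, and fix $a\in\operatorname{ri}D$. Since $D\subset T_D(0)\subset L$, we have $a\in\operatorname{ri}T_D(0)$. By the Mangasarian–Fromovitz condition, $T_D(0)$ is given by the linearized constraints, and the inequalities are strict on its relative interior. Thus $\langle\nabla h_j(0),a\rangle<0$ for $j\le q$.

For $u\in L$ near $0$ let

$$\tau(u)=\min\{\tau\ge0\mid u+\tau a\in D\}.$$

The set $D$ contains a ball of $L$ about $a$, say of radius $b$. It therefore contains the ball of radius $\tau b$ about $\tau a$ for $0\le\tau\le1$, so $\tau(u)\le|u|/b$. The minimum is attained because $D$ is closed near $0$. The function $\tau$ is convex, hence continuous near $0$.

If $\tau(u)>0$, then $u'=u+\tau(u)a$ is not in $\operatorname{ri}D$, so $T_D(u')$ is not a subspace. Then $D$ cannot coincide near $u'$ with the manifold defined by the equality constraints, and so $h_j(u')=0$ for some $j\le q$. By the implicit function theorem, $\tau$ is a continuous selection of the zero function and $q$ functions of class $C^2$.

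For $c>0$ define the convex function

$$\hat g(u)=\inf\{g(u+\tau a-w)+c\tau+c\|w\|_1\mid \tau\ge0,\ w\in L^\perp\}.$$

Let $u$ be near $0$, with projection $u_L$ on $L$. Finite values require $w=u-u_L$ and $\tau\ge\tau(u_L)$. The right derivative of the convex function $\tau\mapsto g(u_L+\tau a)+c\tau$ at $\tau(u_L)$ equals $c+\langle\nabla g_i(u_L+\tau(u_L)a),a\rangle$ for some $i$. It is positive if $c$ is large. Hence, near $0$,

$$\hat g(u)=g\big(u_L+\tau(u_L)a\big)+c\,\tau(u_L)+c\|u-u_L\|_1,$$

so $\hat g$ is finite and piecewise-$C^{1,1}$ around $0$. The function $\hat f=\hat g\circ F$ is piecewise-$C^{1,1}$ and lower-$C^2$ around $\bar x$, which gives the asserted convexity.

Direct calculation gives $\hat g^*=g^*+\delta_Y$, where

$$Y=\{y\mid -\langle y,a\rangle\le c,\ \ \langle y,w\rangle\le c\|w\|_1\text{ for all }w\in L^\perp\}.$$

Consequently

$$\partial\hat g(u)\cap\operatorname{int}Y=\partial g(u)\cap\operatorname{int}Y\quad\text{for $u$ near }0. \tag{2.1}$$

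By (1.1), the set $Y_0=\{y\in\partial g(0)\mid\nabla_1F(\bar x)^*y=\bar v_1\}$ is compact, and it is nonempty. Take $c$ so large that $Y_0\subset\operatorname{int}Y$. The corresponding set for $\hat g$ is convex and meets $\operatorname{int}Y$ exactly in $Y_0$, so it equals $Y_0$.

Now suppose $x^k\to\bar x$ and $\nabla_1F(x^k)^*y^k\to\bar v_1$, with $y^k\in\partial g(F(x^k))$. Then $(y^k)$ is bounded, since otherwise a cluster point of $y^k/|y^k|$ would violate (1.1). Its cluster points lie in $Y_0$. The same holds for $\hat g$. Thus, for small $\varepsilon$, all vectors $y$ that represent elements of either set $G_\varepsilon$ through (1.2) lie in $\operatorname{int}Y$. By (2.1) the two sets agree. □

Parts (a) and (b) of the next statement are essentially [2, Proposition 2.1].

**Proposition 2.2.** *Let $\psi$ be finite and convex on an open ball $B$ and agree at each point with one of $\psi_1,\dots,\psi_s$, whose gradients are $\Lambda$-Lipschitz. Let $D_i$ be the closure in $B$ of the interior of $\{\psi=\psi_i\}$, and let $I(x)=\{i\mid x\in D_i\}$. Then for each $x\in B$:*

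(a) *$\emptyset\ne I(x')\subset I(x)$ for all $x'$ near $x$;*

(b) *$\partial\psi(x)=\operatorname{co}\{\nabla\psi_i(x)\mid i\in I(x)\}$;*

(c) *$\psi(x+h)\le\psi(x)+\psi'(x;h)+\frac\Lambda2|h|^2$ for small $h$;*

(d) *if $\langle\cdot,\xi\rangle$ is not constant on $\partial\psi(x)$, there is $\varepsilon>0$ such that $I(x+t\xi')\subsetneq I(x)$ whenever $0<t<\varepsilon$ and $|\xi'-\xi|<\varepsilon$.*

**Proof.** By Baire's theorem the interiors of the sets $\{\psi=\psi_i\}$ have dense union. The closed sets $D_i$ therefore cover $B$, which gives (a). For $i\in I(x)$, the vector $\nabla\psi_i(x)$ is a limit of gradients of $\psi$ and so belongs to $\partial\psi(x)$. Taylor's inequality for $\psi_i$ with $i\in I(x+h)$ now gives (c).

If $i\in I(x+t_k\xi^k)$ with $t_k\searrow0$ and $\xi^k\to\xi$, then $\langle\nabla\psi_i(x),\xi\rangle=\psi'(x;\xi)$. Hence the two sides of (b) have the same support function. In the situation of (d), some $i\in I(x)$ has $\langle\nabla\psi_i(x),\xi\rangle<\psi'(x;\xi)$, and the same observation shows that this index drops out. □

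We use the second subderivative

$$d^2\varphi(x|v)(\xi)=\liminf_{t\searrow0,\ \xi'\to\xi}\frac{\varphi(x+t\xi')-\varphi(x)-t\langle v,\xi'\rangle}{t^2/2}.$$

By compactness of the unit sphere, $d^2\varphi(x|v)\ge0$ holds exactly when $\varphi(x+h)\ge\varphi(x)+\langle v,h\rangle-o(|h|^2)$.

We also need the Baillon–Haddad inequality [12] in local form. If $E$ is differentiable on an open convex set, and both $E$ and $\frac R2|\cdot|^2-E$ are convex there, then

$$\langle\nabla E(z')-\nabla E(z),z'-z\rangle\ge R^{-1}|\nabla E(z')-\nabla E(z)|^2. \tag{2.2}$$

Indeed, after mollification the difference of gradients is $A(z'-z)$ for a symmetric matrix with $0\preceq A\preceq RI$.

Let $\varphi$ be lsc and proper with $\varphi+\frac r2|\cdot|^2$ convex, and let $R>r\ge0$. Denote by $E(z)$ and $P(z)$ the minimum value and the minimizer of $\varphi+\frac R2|\cdot-z|^2$. Then $P$ is Lipschitz and $\nabla E(z)=R(z-P(z))$. The mapping $z\mapsto(P(z),\nabla E(z))$ is a homeomorphism onto $\operatorname{gph}\partial\varphi$, with inverse $(x,w)\mapsto x+w/R$. Convexity of this Moreau envelope is a known test for variational convexity [13]. We need a version along a single segment.

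**Proposition 2.3.** *If $d^2\varphi(P(z)|\nabla E(z))\ge0$ for all $z$ in an open line segment, then $E$ is convex on the closed segment. If this holds for all $z$ in an open convex set $Z$, then the part of $\operatorname{gph}\partial\varphi$ parameterized by $Z$ is monotone.*

**Proof.** For such a point $z$ write $x=P(z)$, $w=\nabla E(z)$ and $P(z+k)=x+h$. Then $|h|=O(|k|)$, and

$$E(z+k)-E(z)-\langle w,k\rangle=\varphi(x+h)-\varphi(x)-\langle w,h\rangle+\tfrac R2|h-k|^2\ge-o(|k|^2).$$

So for $\varepsilon>0$, the restriction of $E+\varepsilon|\cdot|^2$ to the segment, minus any affine function, has no interior local maximum. It therefore lies below its chords. Letting $\varepsilon\searrow0$ proves the first assertion.

For the second, $E$ is convex on $Z$, and $\frac R2|\cdot|^2-E$ is a supremum of affine functions. Substituting $z=x+w/R$ and $z'=x'+w'/R$ in (2.2) gives $\langle w'-w,x'-x\rangle\ge0$. □

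**Proof of Theorem 1.4.** Replace $f$ by $\hat f$. After a translation and subtraction of a linear function, $\bar x=0$ and $\bar v_1=0$. Adding $\frac r2|x|^2$ to the function shifts the index in both $(P_\sigma)$ and $(J_\sigma)$ by $r$. It is thus enough to prove that $(P_\mu)$ implies $(J_\nu)$ for $0<\nu<\mu$, for a finite convex function $\psi$ that is piecewise-$C^{1,1}$ around $0$.

Choose an open ball $B$ of radius $\rho$ about $0$ such that Proposition 2.2 applies, $\psi$ is convex and $\ell$-Lipschitz on $\operatorname{cl}B$, and $(P_\mu)$ holds with $\varepsilon=\rho$. Set $\psi=\infty$ outside $\operatorname{cl}B$. Choose $\theta\in(0,1)$ with $(1-\theta)^2\mu\ge\nu$, and put

$$\beta=\min\Big\{1,\frac{\rho}{4\ell s}\Big\},\qquad \kappa=\frac{\mu+\Lambda}{\theta\beta^2},\qquad \rho_k=\rho\Big(1-\frac k{2s}\Big),$$

$$Q(\xi)=\nu|\xi_1|^2-\kappa|\xi_2|^2.$$

**Claim 2.4.** *If $x\in B$, $v\in\partial\psi(x)$ and $|v_1|<\rho$, then for small $h_1$,*

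$$\psi(x_1+h_1,x_2)\ge\psi(x)+\langle v_1,h_1\rangle+\tfrac\mu2|h_1|^2.$$

**Proof of Claim 2.4.** Let $\chi=\psi(\cdot,x_2)$, whose conjugate is finite. By $(P_\mu)$, $x_1$ is an isolated point of the convex set $\partial\chi^*(v_1)$, hence its only point. Outer semicontinuity keeps $\partial\chi^*(w)$ close to $x_1$ for $w$ near $v_1$. So $(P_\mu)$ shows that $\chi^*$ has a $\mu^{-1}$-Lipschitz gradient near $v_1$, and

$$\chi^*(v_1+\mu h_1)\le\chi^*(v_1)+\mu\langle x_1,h_1\rangle+\tfrac\mu2|h_1|^2.$$

Insert this in $\chi(x_1+h_1)\ge\langle v_1+\mu h_1,x_1+h_1\rangle-\chi^*(v_1+\mu h_1)$. □

We prove the following statement by induction on $k=0,\dots,s$:

$$x\in B,\quad |I(x)|\le k,\quad v\in\partial\psi(x),\quad |v_1|<\rho_k\quad\Longrightarrow\quad d^2\psi(x|v)\ge Q. \tag{A$_k$}$$

It is vacuous for $k=0$. Assume $(\mathrm A_{k-1})$ and fix $x\in B$ with $|I(x)|\le k$. Let

$$C=\partial\psi(x),\qquad N=\operatorname{span}(C-C),\qquad T=N^\perp.$$

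For $v\in C$ and $\zeta\in T$ we have $\psi'(x;\zeta)=\langle v,\zeta\rangle$. The first case to settle is the one in which $\operatorname{proj}_1$ is well conditioned on $N$.

**Claim 2.5.** *If $|d_1|\ge\beta|d|$ for all $d\in N$, then $d^2\psi(x|v)\ge Q$ for all $v\in C$ with $|v_1|<\rho$.*

**Proof of Claim 2.5.** Given $h$, the rule $d_1\mapsto-\langle d_2,h_2\rangle$, for $d\in N$, defines a linear functional on $\operatorname{proj}_1N$ of norm at most $(\beta^{-2}-1)^{1/2}|h_2|$. Represent it by a vector $\zeta_1$ of the same norm. Then $\zeta=(\zeta_1,h_2)$ belongs to $T$, and $|\zeta|\le|h_2|/\beta$.

Let $\omega(h)=2[\psi(x+h)-\psi(x)-\langle v,h\rangle]$. The vector

$$(1-\theta)(h-\zeta)=(1-\theta)h+\theta\Big(-\frac{1-\theta}\theta\,\zeta\Big)$$

has second component zero. For small $h$, Claim 2.4, convexity of $\omega$ and Proposition 2.2(c) give

$$\mu(1-\theta)^2|h_1-\zeta_1|^2\le(1-\theta)\,\omega(h)+\frac{\Lambda(1-\theta)^2}{\theta}|\zeta|^2.$$

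Since $|h_1-\zeta_1|^2\ge(1-\theta)|h_1|^2-\theta^{-1}|\zeta_1|^2$, we obtain

$$\omega(h)\ge(1-\theta)^2\mu|h_1|^2-\frac{\mu+\Lambda}\theta|\zeta|^2\ge Q(h).\qquad\square$$

**Claim 2.6.** *If $v$ lies in the relative boundary of $C$ and $|v_1|<\rho_{k-1}$, then $d^2\psi(x|v)\ge Q$.*

**Proof of Claim 2.6.** Let $K=N_C(v)=\{\xi\mid\psi'(x;\xi)=\langle v,\xi\rangle\}$, a convex cone containing $T$. Outside $K$ the second subderivative is $+\infty$.

Suppose $\xi\in K\setminus T$, and take $\varepsilon$ from Proposition 2.2(d). Define

$$\varphi(h)=\psi(x+h)-\psi(x)-\langle v,h\rangle-\tfrac12Q(h).$$

The function $\varphi+\frac\nu2|\cdot|^2$ is convex and nonnegative, and it vanishes at $0$. For $R>2\nu$ form $E$ and $P$ from $\varphi$. Then $P(0)=0$, $E(0)=0$ and $\nabla E(0)=0$.

Write $P(t\xi)=t\xi^t$. For small $t>0$, Proposition 2.2(c) gives

$$-\tfrac\nu2t^2|\xi^t|^2+\tfrac R2t^2|\xi^t-\xi|^2\le E(t\xi)\le\varphi(t\xi)\le\tfrac12(\Lambda+\kappa)t^2|\xi|^2.$$

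Hence $(R-2\nu)|\xi^t-\xi|^2\le(\Lambda+\kappa+2\nu)|\xi|^2$. Fix $R$ so large that this forces $|\xi^t-\xi|<\varepsilon$. Then $|I(x+t\xi^t)|\le k-1$ for all small $t>0$.

The subgradient $\nabla E(t\xi)$ of $\varphi$ at $t\xi^t$ corresponds to

$$v^t=v+\nabla E(t\xi)+\tfrac12\nabla Q(t\xi^t)\in\partial\psi(x+t\xi^t).$$

As $v^t\to v$, we have $|v_1^t|<\rho_{k-1}$ for small $t$. By $(\mathrm A_{k-1})$,

$$d^2\varphi(P(t\xi)|\nabla E(t\xi))=d^2\psi(x+t\xi^t|v^t)-Q\ge0.$$

Proposition 2.3 makes $t\mapsto E(t\xi)$ convex on some interval $[0,t_0]$, and hence nonnegative there. By the definition of $E$,

$$\varphi(t\xi')\ge-\tfrac R2t^2|\xi'-\xi|^2\quad\text{for all $\xi'$ and }0\le t\le t_0.$$

This proves $d^2\psi(x|v)(\xi)\ge Q(\xi)$.

Finally suppose $\xi\in T$. Because $v$ is a relative boundary point, there exists $\eta\in K\setminus T$. For $0<\lambda<1$ the vector $\xi^\lambda=(1-\lambda)\xi+\lambda\eta$ lies in $K\setminus T$. The case just proved, convexity of the difference quotients and Proposition 2.2(c) yield

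$$Q(\xi^\lambda)\le d^2\psi(x|v)(\xi^\lambda)\le(1-\lambda)\,d^2\psi(x|v)(\xi)+\lambda\Lambda|\eta|^2.$$

Let $\lambda\searrow0$. □

To complete the induction, let $v\in C$ with $|v_1|<\rho_k$. If Claim 2.5 does not apply, there is a unit vector $d\in N$ with $|d_1|<\beta$. The line $v+\mathbb Rd$ meets $C$ in a segment, possibly degenerate, whose endpoints $v^-,v^+$ lie in the relative boundary of $C$. Since $\operatorname{diam}C\le2\ell$,

$$|v_1^\pm|<\rho_k+2\ell\beta\le\rho_{k-1}.$$

Thus Claim 2.6 applies at both endpoints. The second-order difference quotients are affine in the subgradient, and $v$ is a convex combination of $v^-$ and $v^+$. Therefore $d^2\psi(x|v)\ge Q$, and $(\mathrm A_k)$ holds. (This step is the counterpart of the passage to extreme multipliers in nonlinear programming, cf. [9].)

It remains to integrate $(\mathrm A_s)$. Let $\varphi=\psi-\frac12Q$ and $R>\nu$. We have $d^2\varphi(x|w)\ge0$ on the relatively open part of $\operatorname{gph}\partial\varphi$ where $x\in B$ and $|w_1+\nu x_1|<\rho/2$. That part contains $\{0\}\times M$. Its image under $(x,w)\mapsto x+w/R$ is open, so it contains an open convex neighborhood $Z$ of the compact convex set $M/R$. By Proposition 2.3, the part of the graph parameterized by $Z$ is monotone.

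The mapping $\partial\psi$ has closed graph and is bounded on $B$. Hence, for small $\varepsilon$, every $(x,v)\in G_\varepsilon$ gives a pair $(x,v-\frac12\nabla Q(x))$ in this monotone part. For two such pairs, monotonicity reads $\langle v'-v,x'-x\rangle\ge Q(x'-x)$. This is $(J_\nu)$. □

**Proof of Corollary 1.5.** Assume full substability. Since $f$ is continuous relative to its domain near $\bar x$, Theorem 1.2 gives $x_1=S(v_1,x_2)$ for all $(x,v)\in G_\varepsilon$ when $\varepsilon$ is small. The function $-m(\cdot,x_2)$ is convex, and its gradient $S(\cdot,x_2)$ is Lipschitz on a ball about $0$. The ball and the Lipschitz constant $R>0$ can be taken independent of $x_2$. Then (2.2) gives $(P_{1/R})$.

Theorem 1.4 leads from $(P_\sigma)$ with $\sigma>0$ to $(J_{\sigma/2})$. If $(J_\sigma)$ holds with $\sigma>0$, the subgradient mapping of $f+\frac{\kappa+\sigma}2|x_2-\bar x_2|^2$ is strongly monotone near $(\bar x,v)$ for every $v\in M$. This is strong variational sufficiency. Theorem 1.2 closes the cycle and supplies the assertion about $m$. □

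## 3. Developments for the Converse

**Proof of Theorem 1.6.** The Hessians of $g$ are positive semidefinite. After passing to a subsequence, there is therefore a coordinate vector $e$ with $\lambda_k=\langle e,\nabla^2g(u^k)e\rangle\to\infty$. Put $\varepsilon_k=2/\sqrt{\lambda_k}$. Passing to a further subsequence, we may assume

$$|u^k-\bar u|+\varepsilon_k\le2^{-k^2},\qquad c_k:=\langle\nabla g(u^k),e\rangle\to c.$$

Choose $b_k\in(0,2^{-k^2}]$ so small that $g$ is $C^2$, with $\varepsilon_k^2\langle e,\nabla^2g\,e\rangle\ge2$, on the ball about $u^k$ of radius $\varepsilon_k\sqrt{b_k}+b_k$.

Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. With $t_k=2^{-k}$, set

$$\chi_k(t)=\chi(2^{k+3}(t-t_k)),\qquad \tilde\chi_k(t)=\chi(2^{k+4}(t-t_k)).$$

The $\chi_k$ have disjoint supports, and $\chi_k=1$ on the support of $\tilde\chi_k$. The functions

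$$u(t)=\bar u+\sum_k\chi_k(t)(u^k-\bar u),\qquad \varepsilon(t)=\sum_k\chi_k(t)\varepsilon_k,\qquad b(t)=\sum_k\tilde\chi_k(t)b_k$$

are $C^\infty$, because all differentiated series converge uniformly. Write $x_2=(t,p)$ and define

$$F(x)=u(t)+(\varepsilon(t)x_1-p)e,$$

$$f_0(x)=\max\{x_1^2+p,\ x_1^2-p,\ b(t)\}-\tfrac12x_1^2.$$

To prove (a), fix $(t,p)$. Both the maximum and $g\circ F$ are convex in $x_1$. Outside the closure of the interval $J=\{x_1\mid x_1^2+|p|<b(t)\}$, the maximum has second derivative $2$. If $J\ne\emptyset$, then $\tilde\chi_k(t)>0$ for some $k$, so $F(x)=u^k+(\varepsilon_kx_1-p)e$. By the choice of $b_k$, $g\circ F$ then has second derivative at least $2$ on $J$.

The sum of these two convex functions thus has distributional second derivative at least $2$, and $f(\cdot,x_2)$ is strongly convex with modulus $1$. Its tilted minimizer is unique, continuous in $(v_1,x_2)$ and $1$-Lipschitz in $v_1$. Since $f(x_1,0)=\frac12x_1^2+g(\bar u)$, full substability at $0$ follows.

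To prove (b), observe that near $(0,t_k,0)$,

$$f(x)=b_k-\tfrac12x_1^2+g\big(u^k+(\varepsilon_kx_1-p)e\big).$$

For small $a$, the gradient of $f$ at $x^k(a)=(a,t_k,\varepsilon_ka)$ is $v^k(a)=(\varepsilon_kc_k-a,\,0,\,-c_k)$. As $k\to\infty$ and $a\to0$, these pairs converge to $(0,\bar v)$, where $\bar v=(0,0,-c)\in M$. For any fixed $\kappa$,

$$\langle v^k(a)-v^k(0),x^k(a)-x^k(0)\rangle+\kappa|x_2^k(a)-x_2^k(0)|^2=(\kappa\varepsilon_k^2-1)a^2,$$

which is negative for large $k$ and $a\ne0$. So the subgradient mapping of $f+\frac\kappa2|x_2|^2$ is not monotone on any neighborhood of $(0,\bar v)$. □

**Proof of Theorem 1.7.** Corollary 1.5, applied with the outer function $(w,u)\mapsto\max_jw_j+g(u)$, shows that (c) implies (a). Theorem 1.6 shows that (a) implies (b).

Assume (b). By cell decomposition, a small ball about $\bar u$ has an open dense semialgebraic subset $\Omega$ on which $g$ is $C^2$, and there $\|\nabla^2g\|\le\Lambda$ for some $\Lambda$. We use Kurdyka's theorem [14]: a bounded semialgebraic set is a finite union of sets $\Omega_i$ such that, for some constant $c$, any $u,u'\in\Omega_i$ are joined by an arc in $\Omega_i$ of length at most $c|u'-u|$. Applying it to $\Omega$ and integrating along these arcs, we get for $u,u'\in\Omega_i$

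$$|\nabla g(u')-\nabla g(u)|\le c\Lambda|u'-u|,$$

$$|g(u')-g(u)-\langle\nabla g(u),u'-u\rangle|\le c^2\Lambda|u'-u|^2.$$

The restriction of $(g,\nabla g)$ to $\Omega_i$ extends continuously to $\operatorname{cl}\Omega_i$ with the same estimates. These are the hypotheses of Whitney's extension theorem in the class $C^{1,1}$ [15, Chapter VI, Theorem 4]. It provides a function $g_i$ on $\mathbb R^m$ with Lipschitz gradient that equals $g$ on $\operatorname{cl}\Omega_i$. These closures cover the ball, so (c) holds.

If $g$ is sublinear, $\nabla^2g$ is positively homogeneous of degree $-1$. Then (b) at $0$ says that the Hessian vanishes on every open set where $g$ is $C^2$. In that case $\nabla g$ takes finitely many values on an open dense semialgebraic set, and $g$ is the maximum of the corresponding linear functions. Conversely, polyhedral functions satisfy (c). □

For the Euclidean norm, neither the auxiliary maximum nor the cutoff functions are needed.

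**Example 3.1.** With $x_2=(t,p)$, let

$$f(x)=\tfrac{19}{20}x_1^2+\sqrt{(x_1^2-t^2)^2+4(tx_1-p)^2}.$$

Write $A=x_1^2-t^2$, $H=2(tx_1-p)$ and $W=\sqrt{A^2+H^2}$. Where $W>0$,

$$\frac{\partial^2f}{\partial x_1^2}=\frac{19}{10}+\frac{2A}W+\frac{4(tA-x_1H)^2}{W^3}.$$

This is at least $\frac1{10}$ if $A\ge-\frac9{10}W$. Otherwise $|x_1|<|t|$, $|H|<\frac12W$ and $W<\frac{10}9t^2$. Then $|tA-x_1H|\ge\frac25|t|W$, the last term exceeds $\frac12$, and the same lower bound holds.

For fixed $x_2$, $W$ vanishes at no more than two values of $x_1$. Also $W+x_1^2$ is convex in $x_1$, being a maximum of convex quadratics, so these points contribute nonnegatively to the distributional second derivative. Hence $f(\cdot,x_2)$ is strongly convex with modulus $\frac1{10}$ for every $x_2$, and the origin is fully substable.

At the points $(a,t,ta)$ with $|a|<t$, the gradient of $f$ is $(-a/10,\,2t,\,0)$. Comparing $a\neq0$ with $a=0$ as in the proof of Theorem 1.6 gives the quantity $(\kappa t^2-\frac1{10})a^2$, which is negative for small $t$. So variational sufficiency fails for the subgradient $0$.

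The failure persists in the canonically perturbed format $f_0(x_1)+g(F(x_1)+u)$ of [4] and [7]. The function $f$ is a maximum of quadratics with bounded Hessians, so $g=f+\frac r2|\cdot|^2$ is convex on $\mathbb R^3$ for large $r$. Consider

$$-\tfrac r2x_1^2+g\big((x_1,0,0)+u\big)=f(x_1+u_1,u_2,u_3)+rx_1u_1+\tfrac r2|u|^2.$$

This function is strongly convex in $x_1$ with modulus $\frac1{10}$, so the origin is again fully substable. At the points $x_1=a$, $u=(0,t,ta)$, the same comparison gives $((\kappa+r)t^2-\frac1{10})a^2$, which is again negative for small $t$.

## References

[1] A. B. Levy, R. T. Rockafellar: Variational conditions and the proto-differentiation of partial subgradient mappings, Nonlinear Anal. 26 (1996) 1951–1964.

[2] R. A. Poliquin, R. T. Rockafellar: Proto-derivatives of partial subgradient mappings, J. Convex Anal. 4 (1997) 221–234.

[3] G. Debreu: Definite and semidefinite quadratic forms, Econometrica 20 (1952) 295–300.

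[4] M. Benko, R. T. Rockafellar: Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

[5] A. B. Levy, R. A. Poliquin, R. T. Rockafellar: Stability of locally optimal solutions, SIAM J. Optim. 10 (2000) 580–604.

[6] B. S. Mordukhovich, T. T. A. Nghia: Local strong maximal monotonicity and full stability for parametric variational systems, arXiv:1409.2018 (2014).

[7] R. T. Rockafellar: Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, Math. Program. 198 (2023) 159–194.

[8] R. T. Rockafellar: Variational convexity and the local monotonicity of subgradient mappings, Vietnam J. Math. 47 (2019) 547–561.

[9] M. Kojima: Strongly stable stationary solutions in nonlinear programs, in: Analysis and Computation of Fixed Points (S. M. Robinson, ed.), Academic Press, New York, 1980, 93–138.

[10] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, 1970.

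[11] R. T. Rockafellar, R. J-B Wets: Variational Analysis, Springer, Berlin, 1998.

[12] J.-B. Baillon, G. Haddad: Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.

[13] P. D. Khanh, B. S. Mordukhovich, V. T. Phat: Variational convexity of functions and variational sufficiency in optimization, SIAM J. Optim. 33 (2023) 1121–1158.

[14] K. Kurdyka: On a subanalytic stratification satisfying a Whitney property with exponent 1, in: Real Algebraic Geometry (Rennes, 1991), Lecture Notes in Math. 1524, Springer, Berlin, 1992, 316–322.

[15] E. M. Stein: Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.
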